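\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\rmF}{\mathrm{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\ba}{\bar{a}}
\newcommand{\bb}{\bar{b}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\tb}{\tilde{b}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\Xlin}{\widehat{X}_{\mathrm{lin}}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hSigma}{\widehat{\Sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Joint Dimensionality Reduction\\without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

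\begin{abstract}
When a response depends on two Gaussian feature vectors through low-dimensional linear embeddings, one singular value decomposition estimates both embeddings, even though the link function is unknown. Li and Bresler proved that this estimator has near optimal sample complexity for light-tailed responses. This paper gives a short, self-contained proof of their theorem, with its explicit constants. We measure the spectral norm of the noise by its action on a single Gaussian vector, which reduces the random matrix estimate to two scalar Gaussian integrals. No matrix concentration inequality, truncation, covering argument, or comparison theorem is needed. The same proof lowers the number of logarithmic factors in the sample complexity to one, and to zero for bounded responses.
\end{abstract}

\section{Introduction}
Supervised dimensionality reduction looks for a few linear combinations of the features that carry all the information about a response $y$. In multi-modal problems the features come in two groups, $a\in\bbR^{n_1}$ and $b\in\bbR^{n_2}$, and one wants $r$ combinations from each. Li and Bresler \cite{LB} proposed to average the matrices $a_iy_ib_i^T$ over $m$ samples and to keep the $r$ leading pairs of singular vectors. Their main guarantee for this estimator \cite[Theorem 3]{LB} says that $n=n_1+n_2$ samples are enough, up to constants and logarithmic factors, when $y$ has light tails.\footnote{They also analyze a different estimator, for sparse embeddings, which is not considered here.}

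This paper proves that theorem from first principles. We derive one error bound that needs no tail condition, and then insert the tail condition into it. For a fixed rank and a fixed nondegenerate model, the results are the following:
\begin{enumerate}
\item Under second moment assumptions alone, the error is $O\big(\sqrt{n/m}+K\sqrt{n_1n_2}/m\big)$, where $K^2=\bbE[\max_i y_i^2]$. In particular, $O(n)$ samples suffice for bounded responses (\emph{Section \ref{sec:dr}}).
\item For light-tailed responses, this implies the theorem of Li and Bresler as they state it, and shows that $O(n\log n)$ samples suffice (\emph{Section \ref{sec:optimal}}).
\end{enumerate}

The closest earlier work is the original proof \cite{LB}; the later version \cite{LWCB} states the same rate. Extending the analysis of Plan et al.\ \cite{PVY}, that proof splits the error into blocks along the true subspaces, and treats the largest block with the matrix Bernstein inequality \cite{Tropp}. We keep their splitting and their variance computation, and replace the treatment of the largest block by Lemma \ref{lem:gauss}. The inequality in that lemma is classical: up to a constant, it is a mean square form of the Chevet--Gordon bound \cite{Chevet,Gordon}, which is usually derived from a comparison theorem for Gaussian processes. We prove it in a few lines by averaging over a test vector. This idea also has precedents. Hsu et al.\ \cite{HKZ} linearize a squared Euclidean norm by a Gaussian average. Averages over test vectors take the place of nets in the PAC-Bayesian method \cite{CG,Zhivotovskiy}, in the averaged moment generating function of Liu et al.\ \cite{LPC}, and in the moment bounds of Bahmani \cite{Bahmani}. For unweighted Gaussian cross-covariances, a bound with the same two terms as ours is given by Chen and Sanz-Alonso \cite{CS}. None of these results is used in our proofs.

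\subsection{Spectral Norm from One Gaussian Vector}
We begin with the observation behind the proof. Write $\norm{\cdot}$ for the spectral norm and $\norm{\cdot}_\rmF$ for the Frobenius norm. The two integrals we need, for $\xi\sim N(0,1)$, are
\begin{align}
\bbE\big[e^{t\xi}\big]=e^{t^2/2},\qquad \bbE\big[e^{\xi^2/4}\big]=\sqrt2. \label{eq:scalar}
\end{align}
Let $S$ be a fixed matrix with leading singular vectors $u,v$, and let $h$ be a standard Gaussian vector. Then $\norm{Sh}_2\geq u^TSh=\norm{S}\,v^Th$, and $v^Th\sim N(0,1)$. The first integral gives
\begin{align}
e^{\norm{S}^2/8}\leq \bbE_h\big[e^{\norm{Sh}_2/2}\big]. \label{eq:test}
\end{align}
The right side contains no supremum. When $S$ is random, we can therefore exchange the two expectations and study $Sh$ for one fixed $h$.

\subsection{The Model}\label{sec:model}
Our assumptions are those of \cite{LB}. The samples $(a_i,b_i,y_i)$, $1\leq i\leq m$, are independent copies of $(a,b,y)$, where $a\sim N(0,I_{n_1})$ and $b\sim N(0,I_{n_2})$ are independent. For unknown $U\in\bbR^{n_1\times r}$ and $V\in\bbR^{n_2\times r}$ with orthonormal columns, the conditional law of $y$ given $(a,b)$ depends only on $\ba=U^Ta$ and $\bb=V^Tb$. Its mean is $f(\ba,\bb)$, and its variance is at most a constant $\sigma_{y|a,b}^2$. Writing $f=f(\ba,\bb)$, we require $\bbE[f^2]$ and the quantities
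\[
Q=\bbE\big[\ba f\bb^T\big],\quad \sigma^2=\bbE\big[\norm{\ba f\bb^T-Q}_\rmF^2\big],\quad \tau_1^2=\bbE\big[\norm{\ba f}_2^2\big],\quad \tau_2^2=\bbE\big[\norm{\bb f}_2^2\big]
\]
to be finite. We abbreviate
\[
n=n_1+n_2,\quad \nu_0=r^2\sigma_{y|a,b}^2+\sigma^2,\quad \nu_1=r\sigma_{y|a,b}^2+\tau_1^2,\quad \nu_2=r\sigma_{y|a,b}^2+\tau_2^2.
\]
The target is $X=UQV^T$. The estimator $\hX=\hU\hSigma\hV^T$ is a best rank-$r$ approximation of
\[
\Xlin=\frac1m\sum_{i=1}^m a_iy_ib_i^T,
\]
obtained by keeping the $r$ leading terms of its singular value decomposition (SVD).

\section{Dimensionality Reduction}\label{sec:dr}
Complete $U$ and $V$ to orthogonal matrices $[U,\tU]$ and $[V,\tV]$, and put $\ta=\tU^Ta$ and $\tb=\tV^Tb$. The vectors $\ba,\bb,\ta,\tb$ are independent and standard Gaussian, and the conditional law of $y$ involves only the first two. Hence
\begin{align}
(\ba,\bb,y),\quad \ta,\quad \tb\qquad\text{are mutually independent.} \label{eq:ind}
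\end{align}
The part of $\Xlin$ orthogonal to both subspaces is thus a product of three independent matrices:
\begin{align}
\tU^T\Xlin\tV=\frac1m ADB^T, \label{eq:corner}
\end{align}
where $A=[\ta_1,\dots,\ta_m]$, $B=[\tb_1,\dots,\tb_m]$, and $D=\operatorname{diag}(y_1,\dots,y_m)$. The following consequence of \eqref{eq:test} removes one Gaussian factor at a time.

\begin{lemma}\label{lem:gauss}
Let $G\in\bbR^{p\times k}$ have independent $N(0,1)$ entries, and let $M\in\bbR^{k\times q}$ be fixed. Then
\[
\bbE\big[\norm{GM}^2\big]\leq 3\big(p\norm{M}^2+\norm{M}_\rmF^2\big).
\]
\end{lemma}

Two applications of the lemma control \eqref{eq:corner}. The rest of the error has at most $rn$ entries in these coordinates, and it is enough to compute its variance.

\begin{theorem}\label{thm:general}
Let $K=\big(\bbE[\max_{i\leq m}y_i^2]\big)^{1/2}$. For every $m\geq1$,
\[
\bbE\big[\norm{\hX-X}_\rmF\big]\leq 2\sqrt{\frac{\nu_0+n_2\nu_1+n_1\nu_2}{m}}+6\sqrt{2r}\,\sqrt{\frac{n\,\bbE[y^2]}{m}+\frac{n_1n_2K^2}{m^2}}.
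\]
\end{theorem}

For binary labels $K\leq1$, so for fixed $r$ the error is $O(\sqrt{n/m})$ as soon as $m\geq n$.

\section{Optimal Sample Complexity}\label{sec:optimal}
The response is \emph{light-tailed}, with constants $c,C>0$, if
\begin{align}
\bbP\big[|y|\geq t\big]\leq Ce^{-ct}\qquad\text{for all }t\geq0. \label{eq:light}
\end{align}
This condition serves only to give $K=O(\log m)$. Substitution in Theorem \ref{thm:general} yields the main theorem.

\begin{theorem}[{Li and Bresler \cite[Theorem 3]{LB}}]\label{thm:main}
Assume \eqref{eq:light} with $c>\frac{1}{8\log n}$, and let $m>n$. Then
\[
\bbE\big[\norm{\hX-X}_\rmF\big]\leq 2\sqrt{\frac{\nu_0}{m}}+512\sqrt2\,(C+2)\sqrt{\frac{nr\log^2m\log^4n}{m}}+2\sqrt{\frac{n_2\nu_1}{m}}+2\sqrt{\frac{n_1\nu_2}{m}}.
\]
\end{theorem}

As in \cite{LB}, the bounds pass to the subspaces when the smallest singular value $\sigma_r$ of $Q$ is positive.

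\begin{corollary}\label{cor:subspace}
If $\sigma_r>0$, then $\max\big\{\norm{\tU^T\hU}_\rmF,\norm{\tV^T\hV}_\rmF\big\}\leq\norm{\hX-X}_\rmF/\sigma_r$. If moreover $r$ and the law of $(\ba,\bb,y)$ are fixed, $y$ is light-tailed, and $m\geq3$, then
\[
\max\Big\{\bbE\big[\norm{\tU^T\hU}_\rmF\big],~\bbE\big[\norm{\tV^T\hV}_\rmF\big]\Big\}=O\left(\sqrt{\frac nm}+\frac{\sqrt{n_1n_2}\,\log m}{m}\right).
\]
\end{corollary}

Thus any fixed accuracy is reached with $m=O(n\log n)$ samples.

\section{Discussions}

\subsection{Comparison with the Original Proof}
Most of the work in the original proof goes into the block \eqref{eq:corner}. It is viewed there as a sum of $m$ rank-one matrices. Each summand is dilated to a symmetric matrix, its moments of all orders are bounded, and the matrix Bernstein inequality is applied on an event where the responses are not too large. The resulting tail bound is then integrated, with a truncation level that varies along the integral.

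Viewing the block as a product removes all of these steps. Lemma \ref{lem:gauss} is linear in the squared norms of $M$, so it can be iterated and averaged over the responses directly. We also do without the polar norms, the replacement of degenerate Gaussian vectors, and the projection bound that \cite{LB} imports from \cite{PVY}: a change of basis and the expansion of one square take their place.

\subsection{The Remaining Logarithm}
The term involving the largest response reflects a real feature of the estimator. The next statement is not needed for the theorems above.

\begin{proposition}\label{pro:lower}
In the model of Section \ref{sec:model},
\[
\bbE\big[\norm{\hX-X}_\rmF\big]\geq\frac{2\sqrt{(n_1-r)(n_2-r)}}{\pi m}\,\bbE\big[\max_i|y_i|\big]-\norm{Q}.
\]
\end{proposition}

For example, take $n_1=n_2$, $r=1$, and $y=\ba\bb$, so that $Q=1$. This response is light-tailed because $|y|\leq(\ba^2+\bb^2)/2$. On the other hand, $\bbP[|y|\geq t]\geq\bbP[|\ba|\geq\sqrt t]^2\geq c_0e^{-2t}$ for an absolute constant $c_0>0$, so $\max_i|y_i|\geq\frac12\log m$ with probability at least $1-e^{-c_0}$. The expected error in $\hX$ therefore diverges when $n<m=o(n\log n)$.

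\section{Proofs}

\subsection{Proof of Lemma \ref{lem:gauss}}
By scaling, assume $\norm{M}=1$. Let $g\sim N(0,I_p)$ and $h\sim N(0,I_q)$ be independent of each other and of $G$. For fixed $h$, the vector $GMh$ has the same law as $\norm{Mh}_2\,g$. By \eqref{eq:test} and $2xz\leq x^2+z^2$,
\[
\bbE\big[e^{\norm{GM}^2/8}\big]\leq\bbE\big[e^{\norm{GMh}_2/2}\big]=\bbE\big[e^{\norm{g}_2\norm{Mh}_2/2}\big]\leq\bbE\big[e^{\norm{g}_2^2/4}\big]\,\bbE\big[e^{\norm{Mh}_2^2/4}\big].
\]
The first factor equals $2^{p/2}$ by \eqref{eq:scalar}. In the second, $\norm{Mh}_2^2=\sum_js_j^2\xi_j^2$, where $s_j\leq1$ are the singular values of $M$ and the $\xi_j$ are independent $N(0,1)$. Concavity of $x\mapsto x^{s_j^2}$ gives $\bbE[e^{s_j^2\xi_j^2/4}]\leq2^{s_j^2/2}$, so this factor is at most $2^{\norm{M}_\rmF^2/2}$. By Jensen's inequality,
\[
\bbE\big[\norm{GM}^2\big]\leq8\log\bbE\big[e^{\norm{GM}^2/8}\big]\leq(4\log2)\big(p+\norm{M}_\rmF^2\big),
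\]
and $4\log2<3$. \qed

\subsection{Proof of Theorem \ref{thm:general}}
Write all matrices in the bases $[U,\tU]$ and $[V,\tV]$, which changes neither ranks nor norms. Then $\Xlin-X=Z=Z_1+Z_2$, where
\[
Z_1=\frac1m\sum_{i=1}^m\begin{bmatrix}\ba_iy_i\bb_i^T-Q&\ba_iy_i\tb_i^T\\ \ta_iy_i\bb_i^T&0\end{bmatrix},\qquad
Z_2=\frac1m\begin{bmatrix}0&0\\0&ADB^T\end{bmatrix}.
\]

\emph{Step 1: the rank-$r$ approximation.} Let $\Delta=\hX-X$. Since $X$ has rank at most $r$, the matrix $\hX$ is at least as close to $\Xlin$ as $X$ is. That is, $\norm{\Delta-Z}_\rmF^2\leq\norm{Z}_\rmF^2$, or $\norm{\Delta}_\rmF^2\leq2\langle Z_1,\Delta\rangle+2\langle Z_2,\Delta\rangle$. The SVD $\Delta=\sum_js_ju_jv_j^T$ has at most $2r$ nonzero terms, so $\langle Z_2,\Delta\rangle\leq\norm{Z_2}\sum_js_j\leq\sqrt{2r}\,\norm{Z_2}\norm{\Delta}_\rmF$. With the Cauchy--Schwarz inequality for $\langle Z_1,\Delta\rangle$, this gives
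\begin{align}
\norm{\Delta}_\rmF\leq2\norm{Z_1}_\rmF+2\sqrt{2r}\,\norm{Z_2}. \label{eq:det}
\end{align}

\emph{Step 2: the variance of $Z_1$.} Given $(a,b)$, the variable $y-f$ has mean zero and variance at most $\sigma_{y|a,b}^2$. Also $\bbE[\norm{\ba}_2^2]=\bbE[\norm{\bb}_2^2]=r$. Writing $y=(y-f)+f$, we get $\bbE[\ba y\bb^T]=Q$ and
\[
\bbE\big[\norm{\ba y\bb^T-Q}_\rmF^2\big]\leq\nu_0,\qquad\bbE\big[\norm{\ba y}_2^2\big]\leq\nu_1,\qquad\bbE\big[\norm{\bb y}_2^2\big]\leq\nu_2.
\]
By \eqref{eq:ind}, the blocks $\ba y\tb^T$ and $\ta y\bb^T$ are centered, with mean squared Frobenius norms at most $n_2\nu_1$ and $n_1\nu_2$. As $Z_1$ is an average of $m$ independent centered matrices,
\begin{align}
\bbE\big[\norm{Z_1}_\rmF^2\big]\leq\frac{\nu_0+n_2\nu_1+n_1\nu_2}{m}. \label{eq:Z1}
\end{align}

\emph{Step 3: the spectral norm of $Z_2$.} Apply Lemma \ref{lem:gauss} to $A$ given $(B,D)$, and then to $B$ given $D$. Since $\bbE[\norm{BD}_\rmF^2\mid D]\leq n_2\norm{D}_\rmF^2$,
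\begin{align}
m^2\,\bbE\big[\norm{Z_2}^2\big]=\bbE\big[\norm{A(BD)^T}^2\big]
&\leq3n_1\bbE\big[\norm{BD}^2\big]+3\,\bbE\big[\norm{BD}_\rmF^2\big]\nonumber\\
&\leq9n_1n_2\,\bbE\big[\norm{D}^2\big]+(9n_1+3n_2)\,\bbE\big[\norm{D}_\rmF^2\big]\nonumber\\
&\leq9\big(n_1n_2K^2+nm\,\bbE[y^2]\big). \label{eq:Z2}
\end{align}
Take expectations in \eqref{eq:det}, bound each mean by the root mean square, and insert \eqref{eq:Z1} and \eqref{eq:Z2}. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Setting $t=0$ in \eqref{eq:light} shows that $C\geq1$. Let $W=\max\{0,\,c\max_i|y_i|-\log(Cm)\}$. A union bound gives $\bbP[W>t]\leq e^{-t}$ for $t\geq0$, so $\bbE[W^2]\leq2$. By the triangle inequality in $L^2$, for every $m\geq3$,
\begin{align}
cK\leq\log(Cm)+\sqrt2\leq(C+2)\log m, \label{eq:K}
\end{align}
where we used $\log C\leq C-1$ and $\log m\geq1$. This applies here because $m>n\geq2$.

Since $\bbE[y^2]\leq K^2$, $n_1n_2\leq nm$, and $1/c<8\log n$, the second term in Theorem \ref{thm:general} is at most
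\[
12K\sqrt{\frac{nr}{m}}\leq96\,(C+2)\log m\,\log n\,\sqrt{\frac{nr}{m}}.
\]
This is below the second term in Theorem \ref{thm:main}, as $96<512\sqrt2\log2\leq512\sqrt2\log n$. The first term in Theorem \ref{thm:general} is at most the sum of the other three, by subadditivity of the square root. \qed

\subsection{Proof of Corollary \ref{cor:subspace}}
We follow the argument of \cite{LB}. Let $P=I-\hU\hU^T$. Then $\norm{\tU^T\hU}_\rmF^2=r-\norm{U^T\hU}_\rmF^2=\norm{PU}_\rmF^2$ and $P\hX=0$, so
\[
\sigma_r\norm{\tU^T\hU}_\rmF\leq\norm{PUQV^T}_\rmF=\norm{P(X-\hX)}_\rmF\leq\norm{\hX-X}_\rmF.
\]
Transposing gives the bound for $\hV$. The rate follows from Theorem \ref{thm:general} and \eqref{eq:K}. \qed

\subsection{Proof of Proposition \ref{pro:lower}}
Since $\norm{\hX}=\norm{\Xlin}$ and $\norm{X}=\norm{Q}$, equation \eqref{eq:corner} gives $\norm{\hX-X}_\rmF\geq\frac1m\norm{ADB^T}-\norm{Q}$. Condition on $D$, and choose $j$ with $|y_j|$ largest. Averaging $ADB^T$ over the $\ta_i$ with $i\neq j$ leaves $\ta_jy_j\tb_j^T$, so Jensen's inequality yields
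\[
\bbE\big[\norm{ADB^T}\big]\geq\bbE\big[\max_i|y_i|\big]\,\bbE\big[\norm{\ta}_2\big]\,\bbE\big[\norm{\tb}_2\big].
\]
Finally, $g\sim N(0,I_p)$ satisfies $\bbE[\norm{g}_2]\geq\bbE[\norm{g}_1]/\sqrt p=\sqrt{2p/\pi}$. \qed

\end{document}
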